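# Inferring Outbreaks on Undirected Networks to Accuracy η Using Õ(1/η²) Active Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An active query sets the state of every node of a network and observes one step of a contagion. Learning all edge probabilities of an $n$-node independent cascade model in this way can require $\Omega(n)$ queries. We show that predicting final outbreaks is exponentially cheaper when the probabilities are symmetric.

For an unknown undirected network with arbitrary degrees and probabilities, $\eta^{-2}\,\mathrm{polylog}(n/\delta)$ adaptive queries yield, with probability $1-\delta$, an explicit model with the following guarantee. From every seed set, its final outbreak lies between the true outbreak and the outbreak obtained by lowering each probability by $\eta$, in a coupling that fails with probability at most $\delta$. Up to the polylogarithmic factor, this is the cost of estimating a single edge. If all nonzero probabilities are at least a known constant, we can also sample the true outbreak distribution, within total variation distance $\delta$, using polylogarithmically many queries. Without symmetry, or without adaptivity, $\Omega(n)$ queries are necessary.

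**KEYWORDS:** Independent cascade model; Active inference; Query complexity; Percolation

## 1 INTRODUCTION

**Background and Motivation.** The parameters of a contagion model are usually inferred in order to forecast outbreaks and choose seeds. Adiga et al. [1] proposed inferring the parameters of the independent cascade (IC) model through *active queries*. A query is a controlled experiment: it infects a chosen set of nodes and reports which other nodes are infected one step later. Their algorithm estimates every edge probability of a known directed network. Its cost grows at least linearly with the maximum indegree, and they report between $10^7$ and $5\times10^8$ queries for a network with fewer than $10^5$ nodes.

A query reveals one bit per node, so estimating every edge of a dense network is necessarily expensive. We ask whether that expense is needed to predict who is eventually infected. Direct simulation does not settle this question, since it costs one query per time step and a cascade can last $n-1$ steps.

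For undirected networks, we show that neither the degrees nor the length of the cascade affect the cost by more than a polylogarithmic factor. The network need not be known.

**Summary of Results.** We write $\tilde O$ to hide powers of $\log(n/\delta)$. Results (1)–(3) assume symmetric probabilities, use adaptive queries, and hold with probability at least $1-\delta$.

(1) Using $\tilde O(\eta^{-2})$ queries, we partition the nodes into *cores* and estimate every probability between different cores to within $\eta$. Except with probability $\delta$, an outbreak infects each core entirely or not at all. The probabilities inside cores are therefore not needed (Theorem 3.3).

(2) The output is an explicit IC model. For every seed set, its outbreak lies between the true outbreak and the outbreak under probabilities lowered by $\eta$, up to a coupling error of $\delta$ (Theorem 3.3).

(3) Suppose all nonzero probabilities are at least a known $p_0$. After $\tilde O(p_0^{-2})$ queries, each further $\tilde O(p_0^{-1})$ queries give an independent sample of the final outbreaks from all seed sets. The sample has total variation error at most $\delta$ (Theorem 3.4).

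(4) For $\delta\le\eta\le1/20$, result (2) needs $\Omega(\eta^{-2})$ queries even on two nodes. The cost becomes $\Omega(n)$ if all edges must be estimated, if symmetry is dropped, or if the queries are fixed in advance (Theorem 5.1).

The powers of the logarithm in our bounds are large. The results concern asymptotic query complexity, and the algorithm is not practical as stated.

**Related Work.** The closest work is [1], whose query model we use. Netrapalli and Sanghavi [14] recover a network from observed cascades, with bounds that depend on the degrees. Chen et al. [9] estimate edge probabilities from cascades with random seeds, assuming that each node escapes infection in the first step with non-negligible probability. Our final estimator uses their idea of comparing escape probabilities. Most of our work goes into reaching a situation where their assumption holds.

Wilinski and Lokhov [16] also make prediction the goal of learning. Eckles et al. [10] choose seeds using edge queries or queries that return whole cascades. Sadeh et al. [15] bound the number of complete simulations needed for that task.

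When all probabilities are 0 or 1, our problem is graph connectivity with Boolean matrix–vector queries. Auza and Lee [4] find a spanning forest with polylogarithmically many noiseless matrix–vector queries. They find edges and contract them, as in graph sketching [2]. Assadi et al. [3] study the role of adaptivity for OR queries. In our setting every response uses fresh randomness, and a network may be held together by edges too faint to detect individually. Our main technical contribution is a procedure that contracts such a network without finding its edges.

We borrow several other ideas. Contracting well-connected sets to leave a sparse graph comes from Benczúr and Karger [6]. Removing low-degree nodes in rounds comes from Barenboim and Elkin [5]. We also use min-hashing [8], reverse reachable sets [7], collisions of random walks [11], and a distinguished path in a branching process [13].

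**Organization.** Section 2 defines the problem. Section 3 gives the inference algorithm, assuming a merging procedure that Section 4 constructs. Section 5 proves the lower bounds, and Section 6 lists open questions.

## 2 MODEL DESCRIPTION AND PROBLEM FORMULATION

Let $V$ be a known set of $n\ge2$ nodes. Each ordered pair of distinct nodes has an unknown probability $p_{xy}\in[0,1]$, with value 0 for a missing edge. Except in Theorem 5.1(iii), the model is *symmetric*: $p_{xy}=p_{yx}$.

**Independent Cascade (IC) model.** Initially a seed set $S$ is infected. A newly infected node $x$ makes one attempt to infect each uninfected node $y$, succeeding independently with probability $p_{xy}$. The *outbreak* $O_p(S)$ is the set of nodes that are ever infected. It is distributed as the set reachable from $S$ when each arc $(x,y)$ is present independently with probability $p_{xy}$ [12].

For symmetric $p$, let $G(p)$ be the random undirected graph containing each pair $\{x,y\}$ independently with probability $p_{xy}$. We call its connected components *clusters*. Then

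$$O_p(S)\text{ is distributed as the union of the clusters of }G(p)\text{ that meet }S. \tag{1}$$

Indeed, a search from $S$ tests each pair at most once, so it has the same law in the directed and undirected random graphs.

**Active query model.** A query is a set $X\subseteq V$. The response reports each $y\notin X$ as infected, independently, with probability $1-\prod_{x\in X}(1-p_{xy})$. It gives no information about the nodes of $X$. Different queries use independent randomness.

Let $p^-_{xy}=\max\{p_{xy}-\eta,0\}$. A model $\hat p$ is **$(\eta,\delta)$-faithful** to $p$ if, for every seed set $S$, there is a coupling in which

$$\Pr\big[O_{p^-}(S)\subseteq O_{\hat p}(S)\subseteq O_p(S)\big]\ge1-\delta .$$

This is the guarantee on outbreaks that one would obtain from a lower estimate of every probability with error at most $\eta$.

**Problem 2.1 (InferOutbreak).** *Given $V$, values $\eta,\delta\in(0,1)$, and query access to an unknown model $p$, find an $(\eta,\delta)$-faithful model with as few queries as possible.*

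## 3 RESULTS FOR THE SYMMETRIC IC MODEL

**Overview.** A node with small total incoming probability is seldom infected by a sparse query, so its edges can be measured. By symmetry, one such endpoint suffices to measure an edge. We measure these nodes and remove them. When too few nodes have small total probability, we merge groups that almost always lie in the same cluster. After logarithmically many alternations, no nodes remain.

**Parameters.** Let $\lambda=\max\{\lambda_0,\lceil\log_2(4n/\delta)\rceil\}$, where $\lambda_0$ is a sufficiently large absolute integer. We use inequalities that hold for all large $\lambda$ without further comment. Set

$$\gamma=\lambda^{-24},\quad M=2\lambda^{27},\quad k=\lambda M,\quad K=\lambda^2k,\quad \alpha=\frac1{8K},\quad \theta=\lambda^{-3},\quad D=\frac2{\alpha\theta}.$$

**Blocks and links.** The algorithm maintains a partition of $V$ into *blocks*, each either active or retired. Let $A$ be the set of active blocks. For distinct $u,v\in A$, define

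$$p(u,v)=1-\prod_{x\in u,\,y\in v}(1-p_{xy}).$$

Put $p(v,v)=0$, and let

$$d(v)=\sum_{u\in A}p(u,v),\qquad \Phi=\sum_{v\in A}d(v).$$

To query a set of blocks, we query its union. Another block is *hit* if any of its nodes is infected. This is exactly an active query to the model on $A$ with probabilities $p(u,v)$.

A *link* is a pair of active blocks chosen for merging. It is *safe* if its blocks are connected with probability at least $1-e^{-\lambda^2}$ in the random graph on $A$ with probabilities $p(u,v)$. This graph is obtained from $G(p)$ by deleting the retired blocks and contracting the active ones.

Suppose that merging groups the active blocks into new blocks $B$. By the union bound, the new potential $\Phi'$ satisfies

$$\Phi'\le\sum_{v\in A}\sum_B\min\Big\{1,\sum_{u\in A:\,u\subseteq B}p(u,v)\Big\}\le\Phi. \tag{2}$$

Section 4 proves the following statement.

**Proposition 3.1.** *There is a procedure* Merge *that makes $O(\lambda^{81})$ queries and merges blocks along links, with these properties.*

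*(i) With probability at least $1-n^2e^{-\lambda^2}$, all its links are safe.*

*(ii) If $\Phi\ge K|A|>0$, then $\mathbb E[\Phi']\le(1-\lambda^{-26})\Phi$.*

**Measuring blocks of low degree.** The procedure Survey makes $\lceil\lambda^3/(\alpha\theta\eta^2)\rceil$ independent random queries. For each query $X$, it *marks* every active block independently with probability $\alpha$. It then puts each node of a marked block in $X$ independently with probability $\theta$. A node of an active block is *quiet* if its block is unmarked and the node is not infected.

Survey uses the observed frequencies as follows.

1. A block $v$ is *light* if each $y\in v$ is quiet with frequency at least $1/2$.
2. A light block $v$ is linked to another block $u$ if some $y\in v$ is quiet in at most $1/4$ of the queries that mark $u$.
3. A light block $v$ that belongs to no link is retired. For each $y\in v$ and each node $x$ of another block $u$ that was active during these queries, it records
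$$\tilde p_{xy}=1-\frac{\operatorname{freq}(y\text{ quiet}\mid x\in X)}{\operatorname{freq}(y\text{ quiet}\mid u\text{ marked},\ x\notin X)}.$$
4. Linked blocks are merged and remain active.

If a pair is estimated from both ends, we keep either estimate.

**Lemma 3.2.** *With probability at least $1-4n^2e^{-\lambda^2}$, the following hold.*

*(i) Every block with $d(v)\le2K$ is light.*

*(ii) Every link is safe.*

*(iii) Every recorded estimate has error at most $\eta/4$.*

*(iv) If the block of $y$ is retired, then $\sum_xp_{xy}\le D$, where $x$ ranges over the nodes of the other blocks active during the survey.*

*Proof.* There are at most $4n^2$ frequencies, and each conditioning event has probability at least $\alpha\theta$. By the Chernoff and Hoeffding bounds, all frequencies are within $\eta/100$ of the true probabilities, with the stated probability. Assume this holds.

Fix $y\in v$. For $u\ne v$, put

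$$s_u=\sum_{x\in u}p_{xy},\qquad t_u=1-\prod_{x\in u}(1-\theta p_{xy}).$$

Then $1-e^{-\theta s_u}\le t_u\le\min\{\theta s_u,\,p(u,v)\}$. Let $Q$ be the probability that $y$ is quiet, and let $Q_u$ be that probability given that $u$ is marked. We have

$$Q=(1-\alpha)\prod_{u\ne v}(1-\alpha t_u),\qquad Q(1-t_u)\le Q_u\le1-t_u.$$

If $d(v)\le2K$, then $Q\ge\frac34(1-\alpha)>0.7$. This proves (i).

If $y$ causes a link to $u$, then $Q\ge0.49$ and $Q_u\le0.26$. Hence $t_u>1/3$ and $s_u>\lambda^3/3$. The probability that $G(p)$ has no edge between $y$ and $u$ is at most $e^{-s_u}$. This proves (ii).

If $v$ is retired, then $Q\ge0.49$ and $Q_u\ge0.24$ for all $u\ne v$. For $x\in u$,

$$\Pr[y\text{ quiet}\mid x\in X]=(1-p_{xy})\Pr[y\text{ quiet}\mid u\text{ marked},\ x\notin X].$$

The last probability is at least $Q_u$. The estimate therefore has error at most $0.02\eta/0.23<\eta/4$, which proves (iii).

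Finally, $0.24\le e^{-\theta s_u}$ gives $\theta s_u\le3/2$, and so $t_u\ge\theta s_u/2$. Thus $0.49\le Q\le\exp(-\alpha\theta\sum_us_u/2)$, which proves (iv). □

**Algorithm 1: InferCores$(V,\eta,\delta)$**

1. Start with every node as an active block.
2. In each of $3\lambda$ rounds, call Merge $\lambda^{28}$ times and then call Survey.
3. The retired blocks are the *cores*. The *round* of a core is the round in which it retired.
4. Output $\hat p_{xy}=1$ for pairs inside a core, and $\hat p_{xy}=\max\{\tilde p_{xy}-\eta/2,\,0\}$ for all other pairs.

The algorithm reports failure if a required quantity is undefined or a block remains active.

**Theorem 3.3.** *For every symmetric model $p$ and all $\eta,\delta\in(0,1)$, Algorithm 1 makes $O(\lambda^{110}+\lambda^{37}\eta^{-2})=\tilde O(\eta^{-2})$ queries. It runs in time polynomial in $n$, $1/\eta$ and $\log(1/\delta)$. With probability at least $1-\delta$, its output satisfies the following.*

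*(i) With probability at least $1-\delta$ over $G(p)$, every core lies inside a single cluster.*

*(ii) $|\tilde p_{xy}-p_{xy}|\le\eta/4$ whenever $x$ and $y$ lie in different cores.*

*(iii) For each node $y$, the sum of $p_{xy}$ over nodes $x$ in other cores of the same or a later round is at most $D$.*

*(iv) The model $\hat p$ is $(\eta,\delta)$-faithful to $p$.*

*Proof.* The query count follows from Proposition 3.1 and the size of a survey. All computations are counts over pairs of nodes or blocks.

Consider a round that starts with $N\ge1$ active blocks. Neither $\Phi$ nor $|A|$ can increase, and initially $\Phi\le n^2$. Proposition 3.1(ii) applies as long as $\Phi\ge KN$. After the calls to Merge, we therefore have

$$\Pr[\Phi\ge KN]\le\mathbb E\big[\Phi\,\mathbf 1\{\Phi\ge KN\}\big]\le n^2(1-\lambda^{-26})^{\lambda^{28}}\le n^2e^{-\lambda^2}.$$

Take a union bound over these events and the failures in Proposition 3.1(i) and Lemma 3.2. The total is at most $\lambda^{O(1)}4^\lambda e^{-\lambda^2}\le2^{-\lambda}\le\delta$. Assume that none occurs.

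When Survey is called, at most $N/2$ blocks have $d(v)>2K$, so at most $N/2$ blocks are not light. Each light block is retired or merged with another block. Hence at most $3N/4$ active blocks remain. Since $(3/4)^{3\lambda}n<1$, every node ends in a core. Parts (ii) and (iii) follow from Lemma 3.2, applied in (ii) to the endpoint whose core retires first.

For (i), keep only the at most $n-1$ links that join two previously separate blocks. Sample $G(p)$ independently of the algorithm. With probability at least $1-ne^{-\lambda^2}\ge1-\delta$, every kept link has its two blocks connected in the corresponding contracted graph. On that event, induction over time shows that every block lies inside a cluster.

For (iv), generate $G(p^-)$, $G(\hat p)$ and $G(p)$ from the same uniform random variable for each pair. We have $p^-\le\hat p$ on all pairs, and $\hat p\le p$ on pairs between cores. Thus each cluster of $G(p^-)$ lies in a cluster of $G(\hat p)$. On the event in (i), each cluster of $G(\hat p)$ also lies in a cluster of $G(p)$. Now apply (1). □

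**Consequences.** Write $\sigma_p(S)=\mathbb E|O_p(S)|$. For any seed budget, a $c$-approximate maximizer $S$ of $\sigma_{\hat p}$ satisfies

$$\sigma_p(S)\ge c\max_{S'}\sigma_{p^-}(S')-\delta n,$$

where $S'$ ranges over sets within the budget. Finding $S$ needs no further queries.

If all nonzero probabilities are at least $p_0$, taking $\eta=\epsilon p_0$ gives the relative-error guarantee of [1] on every edge between cores. Under the same assumption, we can avoid perturbing the probabilities altogether.

**Theorem 3.4.** *Suppose $p$ is symmetric and every nonzero probability is at least a known $p_0\in(0,1)$. Using $\tilde O(p_0^{-2})$ queries, one can construct, with probability at least $1-\delta$, a sampler with the following property. Each call makes $\tilde O(p_0^{-1})$ queries and returns an independent partition of $V$. Its law is within total variation distance $\delta$ of the cluster partition of $G(p)$.*

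*Proof.* Run Algorithm 1 with $\eta=p_0$. By Theorem 3.3(ii), a pair between cores is an edge exactly when $\tilde p_{xy}\ge p_0/2$. Direct each such edge towards the endpoint of earlier round, breaking ties arbitrarily.

A query *isolates* $(x,y)$ if it contains $x$, no other neighbor of $y$, and no node of the core of $y$. The response at $y$ is then a Bernoulli variable with mean $p_{xy}$.

Fix a round $t$. Mark each core of round at least $t$ independently with probability $1/2$. Include each node of a marked core independently with probability $p_0/(2D)$. By Theorem 3.3(iii), a node $y$ of round $t$ has at most $D/p_0$ eligible neighbors outside its core. Hence any edge directed into $y$ is isolated with probability at least

$$\frac14\cdot\frac{p_0}{2D}\cdot\frac12.$$

A list of $\lceil16\lambda^2D/p_0\rceil$ such sets for each round therefore isolates every edge between cores, except with probability $n^2e^{-\lambda^2}$. We can check this without queries and redraw the list if necessary.

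One pass through the list samples all these edges independently, because different edges use different pairs of a query and a receiving node. Join each core internally, add the sampled edges, and return the components. Coupled with $G(p)$ in the natural way, the result is the cluster partition whenever the event in Theorem 3.3(i) holds. □

In particular, for any seed set chosen in advance, $\tilde O(p_0^{-2}+p_0^{-1}\epsilon^{-2})$ queries estimate the infection probability of every node to within $\epsilon+\delta$, with probability at least $1-2\delta$.

## 4 THE BLOCK MERGING PROBLEM

### 4.1 Motivation

Suppose the network contains hidden groups of $\sqrt n$ nodes, with probability $n^{-1/4}$ on every pair inside a group. A given pair is unlikely to transmit even once during our experiment. Yet each group is connected with high probability, and infections within groups mask any stronger edges.

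We detect such groups by running a short artificial cascade, in which each block listens to about two random neighbors per step. Repeating it from random subsets of a fixed pool reveals which pool members noticeably affect which blocks. The artificial cascade uses only a small fraction of the available transmissions, so a noticeable effect certifies a safe link. The main task is to show that many neighbors of a typical block respond to the *same* pool member.

Throughout this section, $A$ is fixed and all queries are sets of active blocks.

### 4.2 The Procedure

**Hashes and draws.** A *hash* independently gives each block a uniform *lane* in $\{1,\dots,M\}$ and a uniform *rank* $\xi\in(0,1]$. The block's *level* is $\min\{\lfloor-\lambda\ln\xi\rfloor,2\lambda^2\}$. A *cell* is the set of blocks with a given lane and level.

Given a hash, a *draw* of $v$ is the following random set. Choose a uniform lane, and declare each block $u$ live independently with probability $p(u,v)$. Among the live blocks in the chosen lane, take those of highest level. The draw is empty if there are none, or if $v$ itself is in that lane. The *leader* of a nonempty draw is its member of smallest rank.

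Draws cannot be observed. However, for any $X\subseteq A$, we can learn whether an independent draw of each block meets $X$. For every cell $C$, query $C\cap X$ and $C\setminus X$. For each $v$, find the highest cell in its chosen lane for which either query hits $v$. The draw meets $X$ exactly when the query $C\cap X$ for that cell hits $v$. Each ordered pair of blocks is tested at most once, so the draws have the required law and are independent. The cost is $2M(2\lambda^2+1)$ queries.

**Lemma 4.1.** *Over a random hash, every draw has expected size at most $1+3/\lambda$. If $d(v)\ge k$, the following also hold.*

*(i) A draw of $v$ is empty with probability at most $1/M+e^{-\lambda}$.*

*(ii) Its leader is $u$ with probability at most $p(u,v)/(d(v)-1)$.*

*(iii) Two draws of $v$ under the same hash use different lanes and have leaders $u,u'$ with probability at most $p(u,v)p(u',v)/(d(v)-2)^2$.*

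*Proof.* Condition on the live blocks in the chosen lane. Before truncation, their levels are independent and satisfy $\Pr[\ell\ge j]=e^{1/\lambda}\Pr[\ell>j]$ for integers $j\ge0$. At most one block is a strict maximum, so the expected number of maxima is at most $e^{1/\lambda}$. Truncation adds at most $ne^{-2\lambda}$. The total is at most $1+3/\lambda$.

The chosen lane contains $v$ with probability $1/M$. It contains no live block with probability at most $e^{-d(v)/M}$. This proves (i).

For (ii), integrate over the rank of $u$. The probability is at most

$$\frac{p(u,v)}M\int_0^1\prod_{z\ne u}\Big(1-\frac{p(z,v)\xi}M\Big)\,d\xi\le\frac{p(u,v)}{d(v)-1}.$$

For (iii), the leaders must be distinct. Given their ranks $\xi,\xi'$, each other block $z$ displaces one of them independently with probability $p(z,v)(\xi+\xi')/M$. The probability is thus at most

$$\frac{p(u,v)p(u',v)}{M^2}\int_0^1\!\!\int_0^1e^{-(d(v)-2)(\xi+\xi')/M}\,d\xi\,d\xi',$$

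which gives the bound. □

**Runs.** Fix integers $r,a\in\{1,\dots,\lambda\}$ and hashes $h_1,\dots,h_r$. A *run* from $X$ starts with $X_r=X$. For $t=r,\dots,1$, every block makes two fresh draws under $h_t$. The set $X_{t-1}$ consists of the blocks having a draw that meets $X_t$. At step $t=r$ only, each draw is kept independently with probability $2^{-a}$ and is otherwise replaced by the empty set. The output is $X_0$.

Put $R_0(u)=\{u\}$, and let $R_t(u)$ be the union of the step-$t$ draws of the members of $R_{t-1}(u)$. Write $R(u)=R_r(u)$. The law of the draws does not depend on $X$, and

$$u\in X_0\iff R(u)\cap X\ne\emptyset. \tag{3}$$

**Algorithm 2: Merge**

1. Choose $r,a$ independently and uniformly from $\{1,\dots,\lambda\}$. Choose independent hashes $h_1,\dots,h_r$.
2. Form a *pool* $P$ containing each block independently with probability $\rho=\min\{1,2^{a-r}\lambda^{-8}\}$.
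3. With these hashes, perform $\lambda^3\gamma^{-2}$ runs. Start each from a fresh uniformly random subset $X$ of $P$.
4. For $s\in P$ and $u\in A$, let $\hat F(s,u)$ be the average over the runs of $(4\cdot\mathbf 1\{s\in X\}-2)\,\mathbf 1\{u\in X_0\}$.
5. Link $s$ and $u$ whenever $\hat F(s,u)\ge2\gamma$, and merge along the links.

The number of queries is $O(\lambda^{51}\cdot\lambda\cdot M\lambda^2)=O(\lambda^{81})$.

Condition on steps 1 and 2. The mean of $\hat F(s,u)$ is

$$F(s,u)=\Pr[u\in X_0\mid s\in X]-\Pr[u\in X_0\mid s\notin X].$$

By (3), this is the probability that $R(u)$ contains $s$ and avoids $X\setminus\{s\}$. Define $g(s,u)=\Pr[R(u)\cap P=\{s\}]$, which is zero for $s\notin P$. Then, for $s\in P$,

$$g(s,u)\le F(s,u)\le\Pr[s\in R(u)]. \tag{4}$$

Call the execution *accurate* if $|\hat F-F|\le\gamma$ for all pairs. By Hoeffding's inequality, this has probability at least $1-n^2e^{-\lambda^2}$.

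### 4.3 The Links Are Safe

*Proof of Proposition 3.1(i).* Fix the hashes, a block $v$ and a set $X$. Let $z_c$ be the product of $1-p(u,v)$ over the blocks $u\in X$ in lane $c$. By the AM–GM inequality, a draw of $v$ avoids $X$ with probability at least

$$\frac1M\sum_cz_c\ge\prod_{u\in X}(1-p(u,v))^{1/M}.$$

Draws are independent given the hashes. A run is therefore stochastically dominated by the following process. At every step, each arc $(u,v)$ is present independently with probability $1-(1-p(u,v))^{2/M}$, and the next set is the out-neighborhood of the current set.

Over at most $\lambda$ steps, an arc is ever present with probability at most

$$p'(u,v)=1-(1-p(u,v))^{2\lambda/M}.$$

In an accurate execution, a link between $s$ and $u$ implies $\Pr[s\in R(u)]\ge\gamma$ by (4). Apply the domination to the run from $\{s\}$ and use (1). It follows that $s$ and $u$ are connected in $G(p')$ with probability at least $\gamma$.

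The random graph on $A$ with probabilities $p(u,v)$ is the union of $M/(2\lambda)=\lambda^{26}$ independent copies of $G(p')$. It fails to connect $s$ and $u$ with probability at most $(1-\gamma)^{\lambda^{26}}\le e^{-\lambda^2}$. □

### 4.4 The Links Reduce the Potential

Assume $\Phi\ge K|A|>0$, and let $\pi(v)=d(v)/\Phi$. The blocks with $d(v)<k$ have total $\pi$-mass at most $k|A|/\Phi\le\lambda^{-2}$.

**The tree of leaders.** This construction is used only in the analysis. At each step $t=1,2,\dots$, take a fresh hash and let every block make two draws, indexed by $b\in\{0,1\}$. Let $f_t(u,b)$ be the leader of draw $b$ of $u$. Set $f_t(u,b)=\bot$ if that draw is empty, if $d(u)<k$, or if $u=\bot$.

Given a root block, assign a *position* to each binary string. The empty string is at the root. If a string $\omega$ of length $t-1$ is at $u$, then $\omega b$ is at $f_t(u,b)$. We use the following terms.

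- A string is *alone* if its position is not $\bot$ and no other string of the same length has that position.
- An *entry* of a block $s$ at step $t$ is a pair $(u,b)$ such that $u$ is the position of some string of length $t-1$ and $f_t(u,b)=s$.
- The *spine* is an independent uniformly random string. Its position after $t$ bits is $U_t$.
- The *side branch* consists of the strings whose first bit differs from that of the spine.

Two strings at the same position stay together when extended by the same bits. Hence every prefix of a string that is alone is also alone.

For a tree of depth $r+1$, let $\mathcal E(r,a)$ be the event that all three of the following hold.

- The spine is alone after $r$ bits.
- $U_{r+1}\ne\bot$, and it has fewer than $2^{a+1}$ entries at step $r+1$.
- At least $2^a/(2\lambda)$ of these entries come from positions of the side branch.

**Lemma 4.2.** *If the root has law $\pi$, there are $r,a\in\{1,\dots,\lambda\}$ such that $\Pr[\mathcal E(r,a)]\ge\beta$, where $\beta=1/(4\lambda^3)$.*

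*Proof.* Take a tree of depth $\lambda$. By symmetry, $\pi$ is stationary for the walk that moves from $v$ to $u$ with probability $p(u,v)/d(v)$. Lemma 4.1(ii) and induction give, for $t\le\lambda$,

$$\Pr[U_t=u]\le\Big(\frac k{k-1}\Big)^t\pi(u)\le2\pi(u). \tag{5}$$

We exclude three events.

- The spine reaches $\bot$. By (5) and Lemma 4.1(i), this has probability at most $\lambda(2\lambda^{-2}+1/M+e^{-\lambda})$.
- At some step, the two draws at the spine's position choose the same lane. This has probability at most $\lambda/M$.
- The spine is alone after $\lambda$ bits. At most $n$ strings of that length are alone, so this has probability at most $n2^{-\lambda}\le1/4$.

With probability at least $1/2$, none of these occurs. In that case, let $j$ be the first length at which the spine is not alone. Let $Z$ be the number of entries of $U_j$ at step $j$. The spine was alone at length $j-1$, so $2\le Z\le2^\lambda$.

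The two draws of $U_{j-1}$ use different lanes, so only one entry comes from $U_{j-1}$. Each other entry comes from a string that first differs from the spine at bit $i+1$, for some $0\le i\le j-2$. One value of $i$ thus accounts for at least $(Z-1)/\lambda\ge Z/(2\lambda)$ entries. The subtree below the first $i$ bits of the spine then satisfies $\mathcal E(r,a)$, with $r=j-i-1$ and $a=\lfloor\log_2Z\rfloor$.

The steps and spine bits after $i$ are independent of $U_i$. By (5), a fixed triple $(i,r,a)$ occurs with probability at most $2\Pr[\mathcal E(r,a)]$. There are at most $\lambda^3$ triples, and the lemma follows. □

For given hashes and pool, define

$$\Psi(u,u')=\sum_sg(s,u)\,g(s,u').$$

Since $\sum_sg(s,u)\le1$, we have $\Psi\le1$.

**Lemma 4.3.** *Suppose* Merge *chooses the pair $(r,a)$ of Lemma 4.2. Independently of the procedure, choose $v\sim\pi$. Then choose $u,u'$ independently with law $p(\cdot,v)/d(v)$. We have*

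$$\mathbb E\big[\mathbf 1\{d(v)\ge k\}\,\Psi(u,u')\big]\ge\lambda^{-23}.$$

*Proof.* Consider a tree of depth $r+1$ rooted at $v$. Use a fresh hash at its first step and the hashes $h_1,\dots,h_r$ of Merge at the remaining steps. Condition on $v$ and all these hashes. For each block $s$, let

- $\nu(s)=\Pr[\mathcal E(r,a)\text{ and }U_{r+1}=s]$;
- $\kappa(s)=\Pr[U_{r+1}=s]$;
- $q(s)$ be the probability that the side branch supplies at least $2^a/(2\lambda)$ entries of $s$ at step $r+1$.

*Step 1: two bounds on $\nu$.* We claim that

$$\nu(s)\le2^{a-r}\qquad\text{and}\qquad\nu(s)\le\kappa(s)q(s). \tag{6}$$

For the first bound, fix all draws. Distinct strings that end at $s$ and are alone after $r$ bits use distinct entries. Hence fewer than $2^{a+1}$ of the $2^{r+1}$ possible spines contribute to $\nu(s)$.

For the second bound, fix the spine's bits and expose only the draws used by the side branch. On $\mathcal E(r,a)$, the spine avoids the side branch's positions at each of the lengths $1,\dots,r$. Any fixed path with this property uses only unexposed draws. The conditional probability that the spine follows it is therefore its unconditional probability. Summing over such paths ending at $s$ gives at most $\kappa(s)$. The exposed side branch has enough entries of $s$ with probability $q(s)$, which proves (6).

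*Step 2: comparison with a run.* Let $z$ be the first position of the side branch. Build $R(z)$ from the draws at steps $2,\dots,r+1$, thinning the last step as in a run. Put $R(\bot)=\emptyset$, so that $g$ and $\Psi$ vanish at $\bot$.

Each entry of $s$ from the side branch is a separate last-step draw that contains $s$ and is made by a member of $R_{r-1}(z)$. Thus

$$\Pr[s\in R(z)]\ge q(s)\big(1-e^{-1/(2\lambda)}\big)\ge\frac{q(s)}{4\lambda}. \tag{7}$$

Let $\mu$ be the conditional expectation of $|R(z)|$. The hashes at different steps are independent, so Lemma 4.1 gives

$$\mathbb E[\mu]\le2^{r-a}(1+3/\lambda)^r\le21\cdot2^{r-a}.$$

Call the choice of $v$ and the hashes *good* if $\sum_s\nu(s)\ge\beta/2$ and $\mu\le84\cdot2^{r-a}/\beta$. By Lemma 4.2, the first condition holds with probability at least $\beta/2$. By Markov's inequality, the second fails with probability at most $\beta/4$. So the choice is good with probability at least $\beta/4$.

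*Step 3: the pool.* Fix a good choice, and let $H=\{s:q(s)\ge\beta/4\}$. By the second bound in (6), the blocks outside $H$ have total $\nu$-mass at most $\beta/4$. The first bound then gives

$$|H|\ge2^{r-a}\beta/4.$$

The side branch has at most $2^r$ entries, so $2^{a-r}\le2\lambda$ and $\rho=2^{a-r}\lambda^{-8}$. For $s\in H$, inequality (7) and a union bound give

$$\Pr\big[R(z)\cap P=\{s\}\,\big|\,s\in P\big]\ge\frac\beta{16\lambda}-\rho\mu\ge\frac{\lambda^{-4}}{64}-336\lambda^{-5}\ge\frac{\lambda^{-4}}{128}.$$

Let $z'=U_1$. Given $v$ and the hashes, $z$ and $z'$ are independent and identically distributed. Jensen's inequality over the pool gives

$$\mathbb E[\Psi(z,z')]=\mathbb E_P\sum_s\big(\mathbb E_z\,g(s,z)\big)^2\ge\rho|H|\Big(\frac{\lambda^{-4}}{128}\Big)^2\ge2^{-18}\lambda^{-19}.$$

Removing the conditioning, we obtain $\mathbb E[\Psi(z,z')]\ge2^{-22}\lambda^{-22}\ge4\lambda^{-23}$.

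*Step 4: from leaders to neighbors.* The function $\Psi$ is independent of $v$, the first hash and the root's draws. Those two draws choose the same lane with probability $1/M$, and $z=z'=\bot$ when $d(v)<k$. By Lemma 4.1(iii),

$$\mathbb E[\Psi(z,z')]\le\frac1M+2\,\mathbb E\big[\mathbf 1\{d(v)\ge k\}\,\Psi(u,u')\big].$$

The lemma follows. □

*Proof of Proposition 3.1(ii).* Condition on the choice of $(r,a)$ from Lemma 4.2. If no $s$ has both $g(s,u)\ge3\gamma$ and $g(s,u')\ge3\gamma$, then $\Psi(u,u')\le6\gamma$. If such an $s$ exists and the execution is accurate, then (4) shows that $u$ and $u'$ are both merged with $s$.

Given the outcome of Merge, let $c(v)$ be the probability that two independent samples from $p(\cdot,v)/d(v)$ lie in the same new block. Lemma 4.3 gives

$$\mathbb E\sum_{v:\,d(v)\ge k}\pi(v)c(v)\ge\lambda^{-23}-6\gamma-n^2e^{-\lambda^2}.$$

Some new block $B$ has $\sum_{u\subseteq B}p(u,v)\ge c(v)d(v)$. In (2), this sum is replaced by at most 1. Therefore

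$$\Phi-\Phi'\ge\sum_{v:\,d(v)\ge k}\big(c(v)d(v)-1\big)\ge\Phi\Big(\sum_{v:\,d(v)\ge k}\pi(v)c(v)-\frac1k\Big).$$

The right side has expectation at least $\lambda^{-24}\Phi$. The pair $(r,a)$ is chosen with probability $\lambda^{-2}$, and $\Phi'\le\Phi$ for every other choice. □

## 5 BOUNDS ON THE OPTIMAL NUMBER OF QUERIES

Write $\tau_p(x,y)=\Pr[y\in O_p(\{x\})]$. Every $(\eta,\delta)$-faithful model satisfies

$$\tau_{p^-}(x,y)-\delta\le\tau_{\hat p}(x,y)\le\tau_p(x,y)+\delta. \tag{8}$$

**Theorem 5.1.** *Consider algorithms that make at most $m$ queries and succeed with probability at least $2/3$.*

*(i) For $\delta\le\eta\le1/20$, InferOutbreak requires $m=\Omega(\eta^{-2})$, even for symmetric models on two nodes.*

*(ii) Estimating all probabilities of a symmetric model with error less than $1/4$ requires $m=\Omega(n)$, even when the graph is known.*

*(iii) For $\eta,\delta\le1/10$, InferOutbreak without symmetry requires $m\ge n-2$. This holds on a known bidirected star with edge probabilities in $[1/4,3/4]$.*

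*(iv) For $\eta,\delta\le1/10$, InferOutbreak on unknown symmetric networks requires $m\ge n/6$ if the queries are fixed in advance.*

*Proof.* (i) By (8), a faithful model distinguishes an edge of probability $1/2$ from one of probability $1/2+4\eta$. Each query tests the edge at most once and contributes relative entropy $O(\eta^2)$. Pinsker's inequality gives the bound.

(ii) Give each edge of the complete graph a uniformly random probability in $\{1/4,3/4\}$. Once the algorithm's random choices are fixed, there are at most $2^{nm}$ transcripts. Each leads to a correct answer for at most one model. The success probability is thus at most $2^{nm-\binom n2}$.

(iii) Give each arc out of the center probability $1/2$. Give each arc into the center a uniformly random probability in $\{1/4,3/4\}$. By (8), a faithful model determines all $n-1$ hidden values. A query containing the center can be simulated without knowing them. Any other query returns one bit. The counting in (ii) bounds the success probability by $2^{m-(n-1)}$.

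(iv) Choose distinct random nodes $x,y$ and put them on opposite sides. Assign every other node to a side independently and uniformly. In the first network, each side is a clique with probabilities 1. The second network also has the edge $\{x,y\}$, with probability 1. By (8), no model is faithful to both.

The responses to $X$ differ only if $X$ contains $x$ or $y$ and lies entirely on one side. For $|X|=j$, this has probability at most $(2j/n)2^{1-j}\le2/n$. Success on both networks has probability at least $1/3$ and requires different transcripts. Hence $2m/n\ge1/3$. □

## 6 FUTURE WORK

Theorems 3.3 and 5.1 determine the query complexity of InferOutbreak on symmetric models, for $\delta\le\eta\le1/20$, up to a polylogarithmic factor. The correct power of the logarithm remains open.

Our sampler needs a lower bound on the nonzero probabilities. Without one, a faithful model may omit the collective effect of edges of probability below $\eta$ between cores. We do not know whether polylogarithmically many queries can capture that effect for a single given seed set. It would also be useful to extend the results to SIR models with random infectious periods, where the transmissions out of a node are dependent.
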